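# Beyond the Square-Root Gap in QoS-Based Multi-Infrastructure Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study utility maximization in shared-infrastructure networks that promise each client a given amount of service, with a given probability, in every frame of $n$ slots. The Modified Drift-plus-Penalty policy of Nguyen and Modiano loses order $n^{-1/2}$ in both stability region and utility, however large its penalty weight. We propose a Catalogue Drift-plus-Penalty policy and analyze it under a Slater condition, for sufficiently long frames. For a fixed network and a concave utility of the per-frame link loads, it reduces both losses to $O(n^{-L})$, for any fixed $L$, in time polynomial in $n$. If also all active reliability targets exceed $1/2$, it reduces them to any $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. For arbitrary networks and concave utilities, a variant with polynomial work per frame attains the entire stability region and the optimal utility, but may converge very slowly. Such restrictions are needed. With polynomially many frames of polynomial work, the exponent $1/2$ in the utility gap cannot be improved for black-box utilities, nor for growing networks unless $\mathrm{NP}=\mathrm{RP}$.

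## 1 Introduction

Next-generation networks pool the links of several infrastructure providers (InPs), and an orchestrator decides which client each InP serves. Applications such as video streaming need more than a long-run rate from this arrangement. They need a certain amount of service in every short frame, with high probability. Nguyen and Modiano [1] modeled this Quality-of-Service (QoS) requirement by per-frame probabilistic constraints. Their Modified Drift-plus-Penalty (MDP) policy replaces these constraints by linear ones, following [3]. For frames of $n$ slots and penalty weight $V$, their main theorem gives a utility gap of $O(n^2/V+n^{-1/2})$ on a region within relative distance $O(n^{-1/2})$ of the stability region.

In this paper, we ask how much of the $n^{-1/2}$ loss can be removed. The loss is not negligible. In the streaming example of [1], the linear constraint demands at least twice the mean service that the probabilistic one needs (Section 6). Removing it is difficult because the true feasible domain is nonconvex in general and no frame may leave it.

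Apart from [1], the nearest scheduling work treats long-run delivery ratios [4] or long-run means and variances [5]. Our methods are closer to the literature on sums of Bernoulli variables. Daskalakis and Papadimitriou [6] cover such sums by matching moments. De [7] combines this idea with dynamic programming for stochastic knapsack, at the price of relaxing the overflow probability. We borrow both ideas, and add a geometric property of the feasible domain that makes relaxation unnecessary. Pushing success probabilities to their extremes goes back to Hoeffding [8] and Gleser [9]. Spreading a hard scheduling computation over many frames is also known [11, 12, 13], and the drift analysis follows [2].

Our contributions are listed below. All positive results assume a Slater condition and sufficiently long frames.

- We show that the feasible domain is star-shaped, with a quantitative margin. From this we build *catalogues*: finite lists whose feasible members approximate every feasible schedule in service and utility.
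- We propose the Catalogue Drift-plus-Penalty (CDP) policy. For a fixed network and a utility of the link loads, it replaces $n^{-1/2}$ by $n^{-L}$, for any fixed $L$, in time polynomial in $n$. When all active reliability targets exceed $1/2$, it replaces $n^{-1/2}$ by any $\varepsilon$, in time polynomial in $n$ and $1/\varepsilon$.
- For any network and concave utility, a staged version of CDP is exactly throughput-optimal and utility-optimal with polynomial work per frame. Its convergence may be very slow.
- We prove that fast convergence beyond $n^{-1/2}$ is impossible for black-box utilities, and for growing networks unless $\mathrm{NP}=\mathrm{RP}$.

Sections 2 and 3 give the model and the control problem. Section 4 develops the policy, and Section 5 states its guarantees and the lower bounds. Section 6 discusses applications, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

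Vector inequalities are entrywise, $(x)^+=\max\{x,0\}$, and $\Phi$ is the standard normal distribution function. We write $n$ for the frame size, called $T_s$ in [1]. Running times count arithmetic operations and utility evaluations, and all input data are rational.

### 2.2 System Model

We use the model of [1].

**Network.** There are $K$ InPs, each linked to some of the clients. A *flow* $j$ is a pair of a client and a job type. Let $J$ be the number of flows, and let $d$ be the number of pairs $(k,j)$ in which InP $k$ is linked to the client of $j$. Every InP and client has a link. Put $N=Kn$.

**Schedules.** In each slot, InP $k$ attempts to serve flow $j$ with probability $y_{kj}$. Client $i$ has transmission limit $U_i$, so $y$ lies in the polytope
$$\mathcal P=\Big\{y\in\mathbb R^d_{\ge0}:\ \sum_j y_{kj}=1\ \ \forall k,\quad \sum_{k}\sum_{j\text{ at }i}y_{kj}\le U_i\ \ \forall i\Big\}.$$
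A *schedule* is an element $p\in\mathcal P^n$. Its *load* $z(p)\in\mathcal P$ is the average of its $n$ slot vectors. Let $u$ be a common denominator of the $U_i$.

**Service.** An attempt succeeds with probability $r_{kj}\le r_{\max}<1$, independently across InPs and slots. The service $\mu_j$ in a frame is therefore a sum of at most $N$ independent Bernoulli variables, with mean
$$m_j(p)=n\sum_k r_{kj}z_{kj}(p).$$
Note that $\sum_j\mu_j\le N$.

**Queues.** In frame $t$, flow $j$ receives $a_j(t)\in[0,A_{\max}]$ jobs, with conditional mean $\lambda_j$ given the past and the current schedule. Starting from $Q(0)=0$,
$$Q_j(t+1)=\big(Q_j(t)+a_j(t)-\mu_j(t)\big)^+ .$$
The system is *stable* if $\mathbb E\|Q(T)\|_1=o(T)$.

## 3 QoS-Based Problem Formulation

### 3.1 QoS Constraints

Each flow in a nonempty *active* set $\mathcal S$ has a delivery ratio $\gamma_j\in(0,1)$ and a reliability target $q_j\in(0,1)$. The feasible domain is
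$$\mathcal D=\{p\in\mathcal P^n:\ G_j(p)\ge q_j\ \ \forall j\in\mathcal S\},\qquad G_j(p)=\mathbb P(\mu_j>N\gamma_j).$$
Membership in $\mathcal D$ can be tested in $O(JN^2+dn)$ operations, by convolving the Bernoulli laws one at a time.

### 3.2 The Control Problem

A policy is *admissible* if its schedule $p^t$ lies in $\mathcal D$ in every frame $t$. The utility $f$ is continuous and concave on $\mathcal P^n$, and $\Delta_f=\max f-\min f$. The goal is to maximize
$$F=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E f(p^t)$$
over admissible stabilizing policies. The *stability region* $\Lambda$ is the set of $\lambda$ for which such a policy exists, and $F^*(\lambda)$ is the optimal value.

We call $f$ *aggregate* if it is a concave function of the load $z(p)$. An aggregate $f$ is *separable* if it is a sum of terms that each involve the loads of one flow. The $\alpha$-fair utility used in [1] is separable.

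**Assumption 1 (Slater condition).** There are $\zeta>0$ and a schedule $p^\circ$, equal to some $y^\circ\in\mathcal P$ in every slot, such that $m_j(p^\circ)\ge N(\gamma_j+\zeta)$ for all $j\in\mathcal S$.

The Slater condition of [1] implies this one: drop its safety margin and average over slots. A linear program finds $y^\circ$. We also require long frames:
$$N\zeta\ge4,\qquad \lfloor N\gamma_j\rfloor\ge\frac{12\log\big(2/(1-q_j)\big)}{\zeta^2(1-r_{\max})^2}\quad\forall j\in\mathcal S.\tag{1}$$

## 4 An Algorithm for the Unrelaxed QoS Constraints

### 4.1 The Cost of Linearization

Drift-plus-penalty policies choose a schedule with a large value of
$$h(p;Q)=Q\cdot m(p)+Vf(p).$$
MDP maximizes $h$ over a polytope $\widetilde{\mathcal D}\subseteq\mathcal D$, whose constraints imply
$$m_j(p)\ge N\gamma_j+\sqrt{\tfrac N2\log\tfrac1{1-q_j}}\qquad\forall j\in\mathcal S.\tag{2}$$
Let $\widetilde\Lambda\subseteq\Lambda$ and $\widetilde F^*$ be the stability region and optimal value with $\widetilde{\mathcal D}$ in place of $\mathcal D$. Theorem 5 of [1] assumes a Slater condition, large $n$, and $\lambda\in(1-K_4/\sqrt n)\widetilde\Lambda$ for a constant $K_4$. It gives
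$$\mathbb E\|Q(T)\|_1=O(\sqrt{VT}+n\sqrt T),\qquad F^*-F^{\rm MDP}=O\big(n^2/V+n^{-1/2}\big).\tag{3}$$

No better analysis of MDP can remove the last term. Take one InP, two flows and $r=1/2$. Only flow 1 is active, with $\gamma_1=1/4$ and $q_1=1/2$. Let $f=m_2/n$ and $\lambda=(0,n/8)$. Giving flow 1 exactly $2\lfloor n/4\rfloor+1$ slots is feasible and leaves $m_2\ge n/4-1/2$. By (2), MDP always has $m_2\le n/4-\sqrt{(n/2)\log2}$.

### 4.2 Catalogues of Schedules

Rounding a schedule can make it infeasible. Our first theorem, proved in Appendix A.2, creates the slack that rounding needs.

**Theorem 1.** *Let Assumption 1 and (1) hold, and put $c_0=\frac\zeta8\min_{j\in\mathcal S}\min\{q_j,1-q_j\}$. Then $p^\circ\in\mathcal D$, and for all $p\in\mathcal D$, $\beta\in[0,1]$ and $j\in\mathcal S$,*
$$G_j\big((1-\beta)p+\beta p^\circ\big)\ge q_j+c_0\beta .$$

**Definition 1.** Let $\theta\in(0,1)$. A finite set $\mathcal C\subseteq\mathcal P^n$ is a *$\theta$-catalogue* if every $p\in\mathcal D$ has some $p'\in\mathcal C\cap\mathcal D$ with
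$$m(p')\ge(1-\theta)m(p),\qquad f(p')\ge f(p)-\theta\Delta_f.\tag{4}$$
Its *search time* is the time needed to maximize $h(\cdot\,;Q)$ over $\mathcal C\cap\mathcal D$, including any construction of $\mathcal C$.

The next theorem, proved in Appendix A.3, gives four constructions. By a *fixed network* we mean that $\mathcal P,r,\gamma,q$ and $\zeta$ are fixed while $n$ grows.

**Theorem 2.** *Let Assumption 1 and (1) hold.*

*(a) For every $f$ and $\theta$, some finite grid is a $\theta$-catalogue. It can be searched one point at a time, with $\mathrm{poly}(d,n)$ operations and one evaluation of $f$ per point.*

*(b) Fix the network and an integer $L\ge1$, and let $f$ be aggregate. For large $n$, there is an $n^{-L}$-catalogue with search time $n^{O(dL^3)}$.*

*(c) Fix the network, let $f$ be aggregate, and let $q_j>1/2$ on $\mathcal S$. For large $n$ and every $\theta$, there is a $\theta$-catalogue with search time $(n/\theta)^{O(d4^d)}$.*

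*(d) Let $f$ be separable, let the $U_i$ be integers, and let $q_j\ge1/2$ on $\mathcal S$. Once $n$ exceeds a polynomial in $d$, $1/\zeta$ and $\max_j1/\gamma_j$, there is an $O(d/(\zeta n))$-catalogue with search time $\mathrm{poly}(d)\,n^{O(K)}$. The constants depend only on $\max_jq_j$ and $r_{\max}$.*

### 4.3 The Catalogue Drift-plus-Penalty Policy

CDP divides time into epochs of $H$ frames and runs one search per epoch.

> **Algorithm 1 (CDP).** Input: $\mathcal C$, $V>0$, $H\ge1$. The first *incumbent* is $p^\circ$. In each epoch:
>
> 1. Record the queue vector $\widehat Q$ at the start of the epoch.
> 2. Maximize $h(\cdot\,;\widehat Q)$ over $\mathcal C\cap\mathcal D$, spreading the work over the $H$ frames.
> 3. In each frame $t$, play the incumbent or the MDP schedule (if $\widetilde{\mathcal D}\neq\emptyset$), whichever has the larger $h(\cdot\,;Q(t))$.
> 4. At the end of the epoch, make the result of step 2 the incumbent.

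Every schedule played lies in $\mathcal D$. The work per frame is that of MDP plus a $1/H$ share of the search time. The policy does not use $\lambda$.

## 5 Guarantees for Catalogue Drift-plus-Penalty

### 5.1 Stability Region Characterization

Let $\mathcal R=\mathrm{conv}\{(f(p),m(p)):p\in\mathcal D\}$, which is compact. The following standard fact [2] is proved in Appendix B.1.

**Lemma 1.** *A vector $\lambda\ge0$ lies in $\Lambda$ if and only if $x\ge\lambda$ for some $(\phi,x)\in\mathcal R$. In that case $F^*(\lambda)$ is the largest such $\phi$. The same holds for $\widetilde\Lambda$ and $\widetilde F^*$ with $\widetilde{\mathcal D}$ in place of $\mathcal D$.*

### 5.2 Utility-Optimality and Stability Results

Put
$$A=\max\{A_{\max},N\},\qquad B=\tfrac12(JA_{\max}^2+N^2),\qquad B_H=B+4HAN.$$

**Theorem 3.** *Let Assumption 1 and (1) hold, let $\mathcal C$ be a $\theta$-catalogue, and let $\lambda\in(1-\varepsilon)\Lambda$ with $\theta\le\varepsilon<1$. Then for every $T\ge1$, CDP satisfies*
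$$\mathbb E\|Q(T)\|_1\le\sqrt{2J(B_H+V\Delta_f)\,T},\tag{5}$$
$$\frac{\varepsilon-\theta}{T}\sum_{t<T}\mathbb E[\lambda\cdot Q(t)]\le B_H+V\Delta_f,\tag{6}$$
$$F^*(\lambda)-\frac1T\sum_{t<T}\mathbb Ef(p^t)\le\frac{B_H}V+\Big(\frac{2\theta}\varepsilon+\frac HT\Big)\Delta_f.\tag{7}$$
*These bounds hold even if the MDP candidate is dropped from step 3. If it is kept, then for every $\lambda\in\widetilde\Lambda$ and every $\mathcal C$ and $H$, (5) holds with $B$ in place of $B_H$, and the average utility is at least $\widetilde F^*(\lambda)-B/V$.*

*Proof sketch.* Using old queue lengths costs at most $4HAN$ in $h$. By (4), CDP then competes with every point of $\mathcal R$, up to a factor $1-\theta$ in service. We compensate for this factor by mixing the optimal point, with weight $\theta/\varepsilon$, with a point that supports $\lambda/(1-\varepsilon)$. A drift argument finishes the proof. The details are in Appendix B.2. $\square$

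Under the hypotheses of [1, Theorem 5], its proof shows that $F^*-\widetilde F^*=O(n^{-1/2})$. So by the last part of Theorem 3, CDP keeps the guarantees (3) however slowly it searches. A faster search improves them.

**Corollary 1.** *Let Assumption 1 hold for a fixed network, let $f$ be aggregate, let $A_{\max}=O(n)$ and $\Delta_f=O(1)$, and take $H=1$. For large $n$ and all $\lambda\in(1-\varepsilon)\Lambda$, CDP achieves*
$$\mathbb E\|Q(T)\|_1=O(\sqrt{VT}+n\sqrt T),\qquad F^*-F^{\rm CDP}=O(n^2/V+\varepsilon)$$
*in each of the following cases:*

*(i) $\varepsilon=n^{-L}$ for any fixed integer $L\ge1$, with search time $n^{O(dL^3)}$;*

*(ii) any $\varepsilon\in(0,1)$, with search time polynomial in $n$ and $1/\varepsilon$, provided $q_j>1/2$ on $\mathcal S$.*

This is Theorem 3 with $\theta=\varepsilon^2$ and catalogues (b) and (c). The stability bound holds for non-aggregate $f$ too, because it uses only the first inequality in (4), which these catalogues satisfy for every $f$.

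Catalogue (d) suits networks with few InPs and many clients. Under its hypotheses and for fixed $K$, the search time is polynomial in the number of clients. The region loses a factor $1-O(d/(\zeta n))$, and the gap is $B_H/V+O(d\Delta_f/(\zeta\varepsilon n))$.

Refining the catalogue over time removes the loss altogether. The proof is in Appendix B.3.

**Corollary 2.** *Let Assumption 1 and (1) hold, for any network and any continuous concave $f$. There is an admissible policy that stabilizes every $\lambda\in\Lambda$ and attains $F=F^*(\lambda)$. It knows neither $\lambda$ nor the horizon, and in frame $t$ it uses $\mathrm{poly}(d,n,\log(t+2))$ operations and at most one evaluation of $f$.*

### 5.3 Limits of Fast Convergence

Corollary 2 gives no useful convergence rate, and Corollary 1 needs a fixed network and an aggregate utility. The next two theorems, proved in Appendix C, show that neither condition can simply be dropped.

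**Theorem 4.** *Suppose that for some constants $\kappa,\eta>0$, an admissible policy spends time at most $(dn)^\kappa$ per frame and, on every instance, achieves*
$$F^*(\lambda)-\frac1T\sum_{t<T}\mathbb Ef(p^t)\le d^\kappa n^{-1/2-\eta}$$
*for some $T\le(dn)^\kappa$. Then $\mathrm{NP}=\mathrm{RP}$. This remains true for instances with integer $U_i$, active targets $q_j=0.9$ and a linear separable utility in $[0,1]$ that satisfy Assumption 1 and (1) with $\zeta=1/(2K)$.*

**Theorem 5.** *There is a fixed network with one InP and two flows, satisfying Assumption 1, with the following property for large even $n$. Consider any admissible policy that accesses $f$ only through its values. Then for some concave $f$ with values in $[-1,1]$, with probability $1-o(1)$, every schedule played has utility at most $F^*(\lambda)-1/(8\sqrt n)$ until the number of frames and queries reaches $e^{n/300}$.*

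## 6 Application of the Guarantees

**Throughput and delay.** CDP is admissible, so the throughput and delay bounds of [1, Section 6.1] apply to it. If $\varepsilon>\theta$, then (6) and Little's law also bound the mean delay of each flow with $\lambda_j>0$ by
$$\frac{B_H+V\Delta_f}{(\varepsilon-\theta)\lambda_j^2}$$
frames. This includes flows with no QoS constraint, such as data backup.

**Example.** The streaming flow in [1] has $K=10$, $n=300$, $\gamma_j=0.0204$ and $q_j=0.99$, so it needs 62 successes per frame. Constraint (2) forces a mean service above 144. Instead, give the flow 80 dedicated slots with $r=0.9$, for a mean of 72. It then fails only if at least 19 errors occur, which has probability below $0.002$ by the Chernoff bound.

This calculation shows only the size of the margin. Our conditions on $n$ are conservative and are not met at $n=300$. The exponents in Theorem 2 are also large, and we make no claim about practical running time.

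## 7 Conclusion

Under a Slater condition and for long frames, the $n^{-1/2}$ loss can be removed in the long run with polynomial work per frame. For fixed networks and aggregate utilities, it can be reduced to any inverse power of $n$ in polynomial time. The lower bounds explain why fast convergence needs restrictions of this kind. It remains open whether Corollary 1(ii) extends to arbitrary reliability targets.

## Appendix A. Properties of the Feasible Domain

### A.1 Tools

Let $S$ be a sum of independent Bernoulli variables with mean $m$ and variance $\sigma^2$. We use four known facts.

- **(F1)** The law of $S$ is unimodal, and every mode is at distance less than 1 from $m$ [10].
- **(F2)** If the parameter vector is replaced by one that majorizes it, then $\mathbb P(S\le k)$ does not increase, for integers $0\le k\le m-2$ [9].
- **(F3)** For all real $a$, $|\mathbb P(S\le a)-\Phi((a-m)/\sigma)|\le1/\sigma$ (Berry–Esseen; see [14, Theorem 3.5]).
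- **(F4)** For $0\le k\le m$, $\mathbb P(S\le k)\le e^{-(m-k)^2/(2m)}$ (Chernoff).

Write $\sigma_j^2$ for the variance of $\mu_j$. By Markov's inequality, every $p\in\mathcal D$ and $j\in\mathcal S$ satisfy
$$\sigma_j^2\ge(1-r_{\max})m_j\ge\nu n,\qquad \nu=(1-r_{\max})K\min_{j\in\mathcal S}q_j\gamma_j.\tag{8}$$

**Lemma 2.** *Let $\omega=\Phi^{-1}(q)$ and $c_q=1/\min_{|x-\omega|\le1}\Phi'(x)$, and suppose $\sigma\ge c_q$. Then*
$$m\ge a+\omega\sigma+c_q\ \Longrightarrow\ \mathbb P(S>a)\ge q\ \Longrightarrow\ m\ge a+\omega\sigma-c_q.$$

*Proof.* We have $\Phi(\omega+c_q/\sigma)\ge q+1/\sigma$ and $\Phi(\omega-c_q/\sigma)\le q-1/\sigma$. Now apply (F3). $\square$

For points of $\mathcal P$, write $y'\succeq_\theta y$ if $y'=(1-\theta)y+\theta y''$ for some $y''\in\mathcal P$. Use the same notation in $\mathcal P^n$. By convexity, the relation persists when $\theta$ increases, and the parameters add when it is composed. By concavity, $p'\succeq_\theta p$ implies (4). If $f$ is aggregate, then $z(p')\succeq_\theta z(p)$ already implies (4).

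**Lemma 3.** *Let $M\ge d+1$ be an integer, $\delta=(d+1)/M$ and $W=\mathcal P\cap(uM)^{-1}\mathbb Z^d$. Every $y\in\mathcal P$ has some $y'\in W$ with $y'\succeq_\delta y$.*

*Proof.* Each variable occurs in one InP row and one client row. The constraint matrix is thus totally unimodular, and the vertices of $\mathcal P$ lie in $u^{-1}\mathbb Z^d$. Write $y=\sum_v w_vv$ as a convex combination of at most $d+1$ vertices. The weights $\lceil M(1-\delta)w_v\rceil/M$ sum to at most 1. Put the remaining weight, a multiple of $1/M$, on any vertex. $\square$

The next lemma is a large-variance counterpart of [6, Theorem 3].

**Lemma 4.** *Let $S,S'$ be sums of at most $N$ independent Bernoulli variables, $N\ge2$, whose parameters have equal power sums of orders $1,\dots,R$, where $R\ge2$. Let $\sigma^2>0$ be their common variance. Then, with $C_R$ depending only on $R$,*
$$\sup_k|\mathbb P(S\le k)-\mathbb P(S'\le k)|\le C_RN\sigma^{-R-1}.$$

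*Proof.* Let $x_\ell$ be the parameters of $S$, and let $\varphi(t)=\prod_\ell(1+x_\ell(e^{it}-1))$. Define $\varphi'$ likewise for $S'$. For $|t|\le\pi$,
$$|\varphi(t)|^2=\prod_\ell\big(1-4x_\ell(1-x_\ell)\sin^2(t/2)\big),$$
so $|\varphi|$ and $|\varphi'|$ are at most $e^{-2\sigma^2t^2/\pi^2}$.

For $|t|\le1/2$, expand both logarithms in powers of $e^{it}-1$. The first $R$ terms agree, so the logarithms differ by at most $\sum_{k>R}N|t|^k/k\le N|t|^{R+1}$. Since $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$, we obtain
$$|\varphi(t)-\varphi'(t)|\le N(2|t|)^{R+1}e^{-2\sigma^2t^2/\pi^2}.$$
This also holds for $1/2<|t|\le\pi$, where the prefactor is at least 2.

The differences of the two distribution functions are the Fourier coefficients of $(\varphi-\varphi')/(1-e^{it})$, and $|1-e^{it}|\ge2|t|/\pi$. Each is therefore at most
$$N\int_0^\infty(2t)^Re^{-2\sigma^2t^2/\pi^2}\,dt=C_RN\sigma^{-R-1}.\qquad\square$$

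### A.2 Proof of Theorem 1

Fix $j\in\mathcal S$ and drop it from the notation. Put $s=\lfloor N\gamma\rfloor+1$, so that $G=\mathbb P(\mu\ge s)$. Put $\xi=\zeta(1-r_{\max})/2\le1/2$. By (F4) and (1), every schedule satisfies
$$m>(1+\xi)(s-1)\ \Longrightarrow\ 1-G<e^{-\xi^2(s-1)/3}\le\frac{1-q}2.\tag{9}$$
The mean $m^\circ$ under $p^\circ$ is at least $(1+\zeta)(s-1)$. Hence $p^\circ\in\mathcal D$.

Let $G(\beta)$ be the value at $(1-\beta)p+\beta p^\circ$. We claim that
$$\beta<1\ \text{ and }\ \frac q2\le G(\beta)\le\frac{1+q}2\quad\Longrightarrow\quad G'(\beta)\ge c_0.\tag{10}$$
Let $x_\ell$ be the Bernoulli parameters at such a $\beta$, and let $x_\ell^\circ$ be those of $p^\circ$. Let $S_\ell$ be $\mu$ with trial $\ell$ removed, and put $\pi_\ell=\mathbb P(S_\ell=s-1)=\partial G/\partial x_\ell$.

Reweight the law of $S_\ell$ in proportion to $(1+\zeta/2)^{-S_\ell}$. The result is again a Bernoulli sum, in which each parameter $x$ becomes
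$$\frac{x}{1+(1-x)\zeta/2}\le\frac{x}{1+\xi}.$$
By (9), its mean is at most $s-1$. By (F1), its mass at $s$ is at most its mass at $s-1$. Thus $\mathbb P(S_\ell=s)\le(1+\zeta/2)\pi_\ell$, and
$$\mathbb P(\mu=s)=x_\ell\pi_\ell+(1-x_\ell)\mathbb P(S_\ell=s)\le(1+\zeta/2)\pi_\ell .$$
Counting successes on the event $\{\mu=s\}$ gives $\sum_\ell x_\ell\pi_\ell=s\,\mathbb P(\mu=s)$. Therefore
$$(1-\beta)G'(\beta)=\sum_\ell(x^\circ_\ell-x_\ell)\pi_\ell\ge\Big(\frac{m^\circ}{1+\zeta/2}-s\Big)\mathbb P(\mu=s)\ge\frac{N\zeta}4\,\mathbb P(\mu=s).$$
The last step uses $N(\gamma+\zeta)\le m^\circ\le N$, $s\le N\gamma+1$ and $N\zeta\ge4$.

By unimodality, $\mathbb P(\mu=s)$ dominates either all masses at values $\ge s$ or all masses at values $<s$. Each group has at most $N$ terms, so $\mathbb P(\mu=s)\ge\min\{G,1-G\}/N$. This proves (10).

Now suppose $G(\beta_1)<q+c_0\beta_1$ for some $\beta_1$. Let $\beta_0<\beta_1$ be the last point of $[0,\beta_1]$ at which $G(\beta)\ge q+c_0\beta$. Just to the right of $\beta_0$ we have $q/2\le G\le q+c_0\le(1+q)/2$. By (10), the inequality $G(\beta)\ge q+c_0\beta$ persists beyond $\beta_0$, a contradiction. $\square$

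### A.3 Proof of Theorem 2

For (a)–(c), take $M=\lceil4N(d+1)/(c_0\theta)\rceil$ in Lemma 3. Then $\delta\le c_0\theta/(4N)\le\theta/2$. Given $p\in\mathcal D$, put $p_1=(1-\theta/2)p+(\theta/2)p^\circ$. By Theorem 1,
$$G_j(p_1)\ge q_j+c_0\theta/2\qquad\forall j\in\mathcal S.\tag{11}$$
Rounding any set of slots by Lemma 3 moves each Bernoulli parameter by at most $\delta$. It therefore changes $G_j$ by at most $N\delta\le c_0\theta/4$.

**(a)** Round every slot of $p_1$. The result $p_2\in W^n$ satisfies $p_2\succeq_\theta p$ and $G_j(p_2)\ge q_j+c_0\theta/4$. So $W^n$ is a $\theta$-catalogue. To search it, enumerate the $(uM+1)^{dn}$ grid points of the unit cube and test each for membership in $\mathcal D$.

**(b)** Let $\theta=n^{-L}$ and $R=2L+3$. The *signature* of a sequence in $W$ lists, for each of the $d$ coordinates, the power sums of orders $1,\dots,R$ over the sequence. Since $M=O(n^{L+1})$, sequences of length at most $n$ have at most
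$$\big(n(uM)^R+1\big)^{dR}=n^{O(dL^3)}$$
signatures. Signatures add under concatenation. So we can compute one representative of every attainable signature at lengths $1,\dots,n$ in turn, by appending each element of $W$ to each stored representative. This takes time $n^{O(dL^3)}$. Let $\mathcal C$ consist of the representatives of length $n$.

Let $p'\in\mathcal C$ have the signature of $p_2$. Then $z(p')=z(p_2)$, which gives (4). For each flow, the Bernoulli parameters of $p'$ and $p_2$ have equal power sums up to order $R$. By Lemma 4 and (8),
$$|G_j(p')-G_j(p_2)|\le C_RN(\nu n)^{-L-2}=O(n^{-L-1}).$$
For large $n$ this is at most $c_0\theta/4$, so $p'\in\mathcal D$.

**(c)** Since $q_j>1/2$, Lemma 2 and (8) show that for large $n$, every schedule in $\mathcal D$ has $m_j\ge N\gamma_j+2$ on $\mathcal S$. The threshold on $n$ does not depend on $\theta$.

The schedules that have load $z(p_1)$ and satisfy (11) form a nonempty compact set. Let $p_3$ maximize the sum of the squares of all entries over this set. We claim that the relative interior of each positive-dimensional face of $\mathcal P$ contains the vector of at most one slot of $p_3$.

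Suppose it contains those of two slots, $y$ and $y'$. Let $b=y-y'$ if they differ, and otherwise let $b$ be any nonzero direction in the face. Replace them by $y+\tau b$ and $y'-\tau b$ for small $\tau>0$. Both stay in the face, and the load is unchanged. In every coordinate, the two values keep their sum and do not move closer. So for all flows at once, the new parameter vector majorizes the old one. By (F2) with $k=\lfloor N\gamma_j\rfloor$, no $G_j$ with $j\in\mathcal S$ decreases. The sum of squares strictly increases, a contradiction.

The polytope $\mathcal P$ is defined by at most $2d$ inequalities, so it has at most $4^d$ faces. Hence all but at most $4^d$ slots of $p_3$ are vertices. Round the others by Lemma 3. The result $p'$ lies in $\mathcal D$ and satisfies $z(p')\succeq_\theta z(p)$.

Neither $G_j$ nor the load depends on the order of the slots. So let $\mathcal C$ contain one ordering of each schedule in $W^n$ with at most $4^d$ non-vertex slots. Its size is at most $(n+1)^{4^d}(|W|+1)^{4^d}=(n/\theta)^{O(d4^d)}$.

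**(d)** Here $u=1$. By total unimodularity, each $z\in\mathcal P\cap n^{-1}\mathbb Z^d$ is the load of a schedule with entries in $\{0,1\}$ [15], which can be found in polynomial time [16]. Let $\mathcal C$ contain one such schedule for each $z$. Under it, $\mu_j$ has variance
$$v_j(z)=n\sum_kr_{kj}(1-r_{kj})z_{kj}.$$
Every schedule with load $z$ has $\sigma_j^2\ge v_j(z)$.

Put $\omega_j=\Phi^{-1}(q_j)\ge0$ and $c=\max_jc_{q_j}$, and set
$$\delta=\frac{d+1}n,\qquad \beta=\frac{\delta N+2c+1}{\zeta N},\qquad\theta=\beta+\delta=O\Big(\frac d{\zeta n}\Big).$$
Let $p\in\mathcal D$ have load $z$, and write $v_j=v_j(z)\ge\nu n$. Lemma 2 gives $m_j(p)\ge N\gamma_j+\omega_j\sqrt{v_j}-c$.

Round $(1-\beta)z+\beta y^\circ$ by Lemma 3 with $M=n$. This gives $z'\succeq_\theta z$. Let $p'\in\mathcal C$ have load $z'$. Using $v_j\le N$,
$$m_j(p')\ge(1-\beta)m_j(p)+\beta N(\gamma_j+\zeta)-\delta N\ge N\gamma_j+\omega_j\sqrt{v_j}+c+1-\beta\omega_j\sqrt N .$$
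Also $|\sqrt{v_j(z')}-\sqrt{v_j}|\le\theta N/\sqrt{\nu n}$. Once $n$ exceeds a polynomial as in the statement, we have $v_j(z')\ge c^2$ and
$$\beta\omega_j\sqrt N+\omega_j\theta N/\sqrt{\nu n}\le1.$$
Then Lemma 2 gives $p'\in\mathcal D$.

It remains to search $\mathcal C$. Both the feasibility of flow $j$ and its contribution to $h$ depend only on its $K$ slot counts $nz_{kj}$. Run a dynamic program over the flows, grouped by client. The state records the slots used at each InP and the total used by the current client. There are $(n+1)^K(N+1)$ states per flow and at most $(n+1)^K$ transitions per state. $\square$

## Appendix B. Stability and Utility Guarantees

Let $\Psi(t)=\frac12\|Q(t)\|_2^2$. Squaring the queue recursion and using $(a-\mu)^2\le a^2+\mu^2$ gives
$$\mathbb E[\Psi(t+1)-\Psi(t)\mid\text{past},p^t]\le B+Q(t)\cdot(\lambda-m(p^t)).\tag{12}$$
By Cauchy–Schwarz, $\mathbb E\|Q(T)\|_1\le\sqrt{2J\,\mathbb E\Psi(T)}$.

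### B.1 Proof of Lemma 1

Under an admissible policy, the time averages of $\mathbb E(f(p^t),m(p^t))$ lie in $\mathcal R$. We have $Q(T)\ge\sum_{t<T}(a(t)-\mu(t))$. So if the policy is stabilizing, every limit point $(\phi,x)$ satisfies $x\ge\lambda$, and $F\le\phi$.

Conversely, each $(\phi,x)\in\mathcal R$ comes from a finite mixture of feasible schedules. Drawing $p^t$ independently from this mixture gives utility $\phi$. If $x\ge\lambda$, then (12) gives $\mathbb E\Psi(T)\le BT$. The same argument applies to $\widetilde{\mathcal D}$. $\square$

### B.2 Proof of Theorem 3

Write $Q=Q(t)$. For $t\ge H$, the incumbent maximizes $h(\cdot\,;\widehat Q)$ for a queue vector recorded fewer than $2H$ frames earlier. Thus $\|Q-\widehat Q\|_\infty\le2HA$. Since $\|m(p)\|_1\le N$, every $p'\in\mathcal C\cap\mathcal D$ satisfies
$$h(p^t;Q)\ge h(p';Q)-4HAN .$$
For $t<H$, we have $Q\cdot m(p')\le HAN$ instead. Apply (4) and take convex combinations. For all $t$ and all $(\phi,x)\in\mathcal R$, we obtain
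$$Q\cdot m(p^t)\ge(1-\theta)Q\cdot x-V\Delta_f-4HAN,\tag{13}$$
$$h(p^t;Q)\ge(1-\theta)Q\cdot x+V(\phi-\theta\Delta_f)-4HAN-V\Delta_f\mathbf 1_{t<H}.\tag{14}$$
Inequality (13) uses only the first part of (4).

By Lemma 1, there is $(\phi_1,x_1)\in\mathcal R$ with $x_1\ge\lambda/(1-\varepsilon)$. With this point in (13), the right side of (12) is at most
$$B_H+V\Delta_f-(\varepsilon-\theta)\lambda\cdot Q.$$
Summing over $t$ proves (5) and (6).

There is also $(F^*(\lambda),x^*)\in\mathcal R$ with $x^*\ge\lambda$. Let $(\phi,x)$ be the mixture of the two points that puts weight $\theta/\varepsilon$ on $(\phi_1,x_1)$. Then $\phi\ge F^*(\lambda)-\theta\Delta_f/\varepsilon$, and since $\varepsilon\ge\theta$,
$$(1-\theta)x\ge(1-\theta)\Big(1+\frac\theta{1-\varepsilon}\Big)\lambda\ge\lambda .$$
By (14), the right side of (12) is at most
$$B_H+V\Big(f(p^t)-F^*(\lambda)+\frac{2\theta}\varepsilon\Delta_f+\Delta_f\mathbf 1_{t<H}\Big).$$
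Sum over $t$, use $\Psi(T)\ge0$, and divide by $VT$. This proves (7).

Finally, let $\lambda\in\widetilde\Lambda$ and keep the MDP candidate. By Lemma 1,
$$h(p^t;Q)\ge\max_{\widetilde{\mathcal D}}h(\cdot\,;Q)\ge Q\cdot\lambda+V\widetilde F^*(\lambda).$$
So the right side of (12) is at most $B+V(f(p^t)-\widetilde F^*(\lambda))$. Summing gives the last two claims. $\square$

### B.3 Proof of Corollary 2

Divide time into stages, where stage $\ell$ has $2^\ell$ frames. In stage $\ell$, put $V=\lceil2^{\ell/2}\rceil$ and $H=\lceil2^{\ell/4}\rceil$. Let $b$ be the largest integer in $[2,\ell]$ for which the enumeration in Theorem 2(a), with $\theta=b^{-2}$, has at most $H$ points. In the finitely many stages with no such $b$, play $p^\circ$. Put $\varepsilon=1/b$, which tends to 0 with $\ell$.

In each stage, run CDP afresh without the MDP candidate, testing one grid point per frame. Run it on virtual queues that start at zero and evolve as
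$$Z(t+1)=\big(Z(t)+(1-\varepsilon)a(t)-\mu(t)\big)^+ .$$
Their arrival rate lies in $(1-\varepsilon)\Lambda$, and $F^*((1-\varepsilon)\lambda)\ge F^*(\lambda)$. If the stage starts at $t_\ell$, induction gives
$$Q_j(t)\le Q_j(t_\ell)+Z_j(t)+\varepsilon A_{\max}(t-t_\ell).$$

Consider any initial part of stage $\ell$. By (5), the expected total backlog grows over it by at most
$$\sqrt{2J(B_H+V\Delta_f)2^\ell}+\varepsilon JA_{\max}2^\ell=o(2^\ell).$$
By (7), the expected total utility deficit over it is at most
$$2^\ell(B_H/V+2\varepsilon\Delta_f)+H\Delta_f=o(2^\ell).$$
Summed over the stages up to time $T$, both are $o(T)$. So the policy is stabilizing and $F\ge F^*(\lambda)$. $\square$

## Appendix C. Lower Bounds

Throughout, $\omega=\Phi^{-1}(0.9)>1.28$, and the constants in $O(\cdot)$ are absolute. By (8), Lemma 2 applies to all feasible schedules below once $n$ exceeds an absolute constant.

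### C.1 Proof of Theorem 4

We reduce from Exact Cover by 3-Sets [17], with $3\ell$ elements and $w\ge\ell$ triples.

**The network.** There is one job type. Each element is an InP whose links have $r=1/2$. Each triple has eight private InPs whose links have $r=1/4$. Thus $K=3\ell+8w\le d$.

Each triple is also a client, linked to its three elements and its eight private InPs. It has no arrivals, $q_j=0.9$ and $N\gamma_j=3n/2$. One further client, numbered 0, is linked to every InP. It has no QoS constraint and receives $n$ jobs per frame. All $U_i$ equal $K$, and $f=m_0/N$.

Giving the private InPs to their triples and the elements to client 0 verifies Assumption 1 with $\zeta=1/(2K)$. It also gives $m_0\ge n$, so under (1) we have $F^*=\max_{\mathcal D}f$. The total mean service of all clients is the same for every schedule.

**Cost of a feasible schedule.** Let $p\in\mathcal D$, and let $\frac{3n}2\alpha_j$ be the mean service that triple $j$ receives from element InPs. Then $\alpha_j\in[0,1]$ and $\sum_j\alpha_j\le\ell$. Two intersecting triples use at most five elements, so their $\alpha$'s sum to at most $5/3$.

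Lemma 2 gives $m_j\ge3n/2$. Hence
$$\sigma_j^2\ge\tfrac34m_j-\tfrac{3n}8\alpha_j\ge\tfrac{3n}8(3-\alpha_j).$$
A second application of Lemma 2 gives
$$m_j\ge\tfrac{3n}2+\omega\sqrt{\tfrac{3n}8}\sqrt{3-\alpha_j}-O(1).\tag{15}$$

**When a cover exists.** Give each triple of the cover all $3n$ slots of its elements, and give each other triple $6n$ private slots. The means are $3n/2$, and the variances are $\frac{3n}8(3-\alpha_j)$ with $\alpha_j=1$ or $0$. Adding $O(\sqrt n)$ private slots changes $\sigma_j$ by only $O(1)$. So by Lemma 2, we can add enough of them to reach feasibility while meeting (15) with equality up to $O(1)$. Give all other slots to client 0.

On $[0,1]$, the second derivative of $\sqrt{3-\alpha}$ is at most $-1/21$. Therefore
$$\sqrt{3-\alpha}\ge\sqrt3-(\sqrt3-\sqrt2)\alpha+\alpha(1-\alpha)/42 .$$
Comparing any $p\in\mathcal D$ with the schedule just built gives
$$N\big(F^*-f(p)\big)\ge\omega\sqrt{\tfrac{3n}8}\Big[(\sqrt3-\sqrt2)\Big(\ell-\sum_j\alpha_j\Big)+\frac1{42}\sum_j\alpha_j(1-\alpha_j)\Big]-O(w).$$

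The triples in $\mathcal T=\{j:\alpha_j>5/6\}$ are pairwise disjoint. If they are not a cover, then $|\mathcal T|\le\ell-1$, so
$$\Big(\ell-\sum_j\alpha_j\Big)+\sum_{j\notin\mathcal T}\alpha_j\ge1.$$
Since $1-\alpha_j\ge1/6$ outside $\mathcal T$, the bracket is then at least $1/252$. So there are absolute constants $c_1,c_2>0$ such that, for $n\ge c_2w^2$,
$$F^*-f(p)<\frac{c_1}{K\sqrt n}\quad\Longrightarrow\quad\mathcal T\text{ is an exact cover}.$$

**The reduction.** Let $n$ be a fixed power of $d$, large enough that (1) holds, $n\ge c_2w^2$, and $2d^\kappa n^{-1/2-\eta}<c_1/(K\sqrt n)$. Simulate the policy for $(dn)^\kappa$ frames, and accept if some frame yields an exact cover $\mathcal T$. This takes randomized polynomial time and never accepts wrongly. The gaps $F^*-f(p^t)$ are nonnegative. So if a cover exists, Markov's inequality shows that we accept with probability at least $1/2$. $\square$

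### C.2 Proof of Theorem 5

We hide a random direction in the utility, a standard device in oracle complexity [18].

Take one InP and two clients, with $r=1/2$ and $U_i=1$. Only flow 1 is active, with $\gamma_1=1/4$ and $q_1=0.9$, and $\lambda=(0,n/8)$. Assumption 1 holds with $\zeta=1/4$. Identify a schedule with the vector $p\in[0,1]^n$ of its probabilities of serving flow 1. Let $\bar p$ be its mean entry, and put
$$\rho(p)=\|p-\bar p\mathbf 1\|_2/\sqrt n,\qquad f_0(p)=1-\bar p-\omega\rho(p)/\sqrt n .$$

**A bound for $f_0$.** We have $m_1=n\bar p/2$ and $\sigma_1^2=n(2\bar p-\bar p^2-\rho^2)/4$. On $\mathcal D$, Lemma 2 first gives $\bar p\ge1/2$, and then
$$\bar p\ge\tfrac12+\omega\sqrt{(3/4-\rho^2)/n}-O(1/n).$$
Since $\sqrt{3/4-\rho^2}+\rho\ge\sqrt{3/4}$, it follows that
$$f_0\le\tfrac12-\omega\sqrt{3/4}\,/\sqrt n+O(1/n)\quad\text{on }\mathcal D.\tag{16}$$

**The hidden utility.** Let $\chi\in\{\pm1\}^n$ have sum zero. Define $f_\chi$ like $f_0$, with $\rho$ replaced by
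$$\rho_\chi(p)=\inf_{\tau\ge0}\{\rho(p-\tau\chi)+\tau/10\}.$$
This function is convex on $\mathbb R^n$, and $0\le\rho_\chi\le\rho$. So $f_\chi$ is continuous and concave, with values in $[-1,1]$.

Let $p^*$ equal $1$ where $\chi=1$ and $b$ where $\chi=-1$. For $b=O(n^{-1/2})$, its variance is $n/8+O(\sqrt n)$. By Lemma 2, it is feasible for some $b=\omega\sqrt{2/n}+O(1/n)$. It supports $\lambda$, and taking $\tau=(1-b)/2$ shows that $\rho_\chi(p^*)\le1/20$. So for the utility $f_\chi$,
$$F^*(\lambda)\ge\tfrac12-\omega\big(\sqrt{1/2}+1/20\big)/\sqrt n-O(1/n).$$
For large $n$, this exceeds the bound (16) by more than $1/(8\sqrt n)$.

**Indistinguishability.** Fix $p$ and put $y=p-\bar p\mathbf 1$. If $y=0$, then $\rho_\chi(p)=\rho(p)=0$. Otherwise, Cauchy–Schwarz gives
$$\rho(p-\tau\chi)\ge\rho(p)-\tau\,\frac{\chi\cdot y}{\sqrt n\,\|y\|_2}.$$
Thus $f_\chi(p)=f_0(p)$ unless $\chi\cdot y>\sqrt n\|y\|_2/10$. For independent signs, this event has probability at most $e^{-n/200}$ by Hoeffding's inequality. Conditioning on sum zero multiplies the bound by at most $n+1$.

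Draw $\chi$ uniformly, and run the policy with oracle $f_0$. Its queries and schedules are independent of $\chi$. Except with probability $(n+1)e^{n/300-n/200}=o(1)$, the functions $f_\chi$ and $f_0$ agree at the first $e^{n/300}$ of these points. On that event the run with oracle $f_\chi$ is identical, and every schedule it plays obeys (16). Some fixed $\chi$ attains this probability. $\square$
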